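# INTERPOLATION BY PSEUDOMONOTONE OPERATORS: A PLANAR CRITERION IN THE STRICT CASE AND NP-HARDNESS IN DIMENSION FIFTEEN

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which finite samples can be produced by a pseudomonotone operator. We prove that a sample whose half-spaces can be ordered locally has a Lipschitz strongly pseudomonotone interpolant. For planar samples with nonzero values, this gives a necessary and sufficient condition for continuous strictly pseudomonotone interpolation, testable in polynomial time. In $\mathbb R^{15}$, we prove that it is NP-hard to distinguish samples having a 1-Lipschitz strongly pseudomonotone interpolant from samples having no pseudomonotone interpolant at all. Recognizing diagonal subgradients of pseudomonotone bifunctions is NP-hard as well.

Keywords: Pseudomonotone operator, variational inequality, equilibrium problem, interpolation, extension theorem, NP-hardness.

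MSC2020: 47H05, 47J20, 68Q17, 90C33.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\to H$, we write $VI(C,F)$ for the set of $z\in C$ satisfying

$$\langle F(z),y-z\rangle\ge0,\quad\forall y\in C. \tag{1}$$

The operator $F$ is *pseudomonotone* ([11]) if

$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0,\quad\forall x,y\in C. \tag{2}$$

It is *strictly* pseudomonotone if the conclusion in (2) is strict for $x\neq y$. It is *strongly* pseudomonotone with modulus $\gamma>0$ if the conclusion is $\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2$.

The equilibrium problem for $\varphi:C\times C\to\mathbb R$ asks for $z\in C$ with $\varphi(z,y)\ge0$ for all $y\in C$. The bifunction $\varphi$ is pseudomonotone if $\varphi(x,y)\ge0$ always implies $\varphi(y,x)\le0$.

At any stage, a first-order method for these problems has seen only a *sample*

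$$S=\{(x_i,g_i):1\le i\le n\},$$

with distinct points $x_i$, where $g_i=F(x_i)$ or $g_i\in\partial_2\varphi(x_i,x_i)$. For example, the method of Guo, Yu and Zhu [9] collects such values without knowing a Lipschitz constant. It builds shrinking sets from the inequalities

$$\langle g_i,z-x_i\rangle\le0,\quad 1\le i\le n, \tag{3}$$

which hold at every solution $z$. To know what the hypothesis of pseudomonotonicity gives such a method, one must know which samples can occur and whether they imply more than (3). We call $F$ an *interpolant* of $S$ if $F(x_i)=g_i$ for all $i$.

For monotone operators, the possible samples are classical: it suffices to test the defining inequality on pairs ([6, 12]). Interpolation conditions of this kind are the basis of exact worst-case analysis of algorithms ([13, 14]). For gradient directions of convex functions, the answer is the cycle condition of Afriat [1].

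For pseudomonotone operators, pairs do not suffice. A further necessary condition is proper quasimonotonicity ([5]). The failure of pairwise consistent data to extend is also known for the weak axiom of revealed preference ([2]). A sufficient condition is that positive multiples of the $g_i$ form a monotone sample, as in John [10]. Maximal pseudomonotone extensions, which need not be defined everywhere, are studied in [4]. The coNP-completeness theorem of [3] concerns a different question, namely the Minty condition for a fully specified operator. We know of no earlier exact criterion in the plane and of no earlier hardness result for pseudomonotone interpolation.

The purpose of this paper is to prove the following results.

- A sample whose half-spaces admit a locally transitive ordering, compatible with the sample, has a Lipschitz strongly pseudomonotone interpolant (Theorem 3.1).
- In $\mathbb R^2$, for nonzero values, this condition is also necessary for a continuous strictly pseudomonotone interpolant. It reduces to a polynomial-time test on winding numbers (Theorem 3.2).
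- In $\mathbb R^{15}$, interpolation is NP-hard for every class between the 1-Lipschitz strongly pseudomonotone operators and all pseudomonotone operators (Theorem 3.3). Unless P = NP, none of these classes has exact interpolation conditions that can be tested in polynomial time.
- For a sample of a Lipschitz strongly pseudomonotone operator, every unsampled point of $C$ satisfying (3) solves (1) for some Lipschitz pseudomonotone interpolant, possibly with a larger Lipschitz constant (Theorem 3.4).

We do not settle dimensions 3 to 14, and we do not claim that the general problem belongs to NP.

## 2. Notations and Lemmas

For a sample $S$, put

$$\ell_i(x)=\langle g_i,x-x_i\rangle,\qquad Q_i=\{x:\ell_i(x)\ge0\},\qquad D=\operatorname{conv}\{x_1,\dots,x_n\}.$$

The metric projection onto $C$ is $proj_C$. Complexity statements refer to rational samples.

Condition (2) says that $\langle F(x),y-x\rangle\ge0$ and $\langle F(y),x-y\rangle>0$ never hold together. Hence it is equivalent to

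$$\langle F(x),y-x\rangle>0\ \Rightarrow\ \langle F(y),y-x\rangle>0. \tag{4}$$

**Lemma 2.1.** *A pseudomonotone operator on $C$ has a pseudomonotone extension to $H$, not necessarily continuous.*

*Proof.* Set $F(x)=x-proj_C[x]$ for $x\notin C$. This map is monotone, which deals with two points outside $C$. If $x\notin C$ and $y\in C$, then $\langle F(x),y-x\rangle<0$, so (2) holds for this pair in both orders. □

**Lemma 2.2.** *Let $\varphi$ be pseudomonotone with $\varphi(x,x)=0$ for all $x$. Then every selection $F(x)\in\partial_2\varphi(x,x)$ is pseudomonotone.*

*Proof.* If $\langle F(x),y-x\rangle\ge0$, then $\varphi(x,y)\ge0$. Hence $\langle F(y),x-y\rangle\le\varphi(y,x)\le0$. □

The next lemma is the classical index argument that excludes closed transversals in the plane.

**Lemma 2.3.** *Let $V:\mathbb R^2\to\mathbb R^2$ be continuous and have no zero. Then no closed piecewise $C^1$ curve $c$ satisfies $\langle V(c(t)),c'(t)\rangle>0$ for all one-sided derivatives.*

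*Proof.* A sufficiently fine inscribed polygon would have the same property, and so would a small perturbation of it with vertices in general position. Following that polygon until it first meets itself gives a simple closed polygon with the property.

Round its corners, using positive combinations of the adjacent directions. Along the resulting curve, $V$ makes an acute angle with the tangent, so it has rotation number $\pm1$. Thus $V$ vanishes inside the curve, a contradiction. □

We consider CNF formulas in which every clause has two or three literals on distinct variables. Their satisfiability problem is NP-complete. Such a formula is *normal* if

- (N1) each variable has a type in $\{1,2,3\}$, and the variables of a clause have distinct types;
- (N2) each variable occurs in at least one and at most three clauses;
- (N3) two clauses have at most one variable in common.

**Lemma 2.4.** *Every formula can be transformed in polynomial time into an equisatisfiable normal formula.*

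*Proof.* We use the cycles of copies from [15]. If a variable $v$ occurs $k$ times, introduce $v_1,\dots,v_{3k}$ and give $v_i$ the type congruent to $i$ modulo 3. Add the clauses $\bar v_i\vee v_{i+1}$, with indices taken cyclically. They force all copies to be equal.

If the $r$-th occurrence of $v$ is in position $m$ of its clause, replace it by $v_{3(r-1)+m}$. Then (N1)–(N3) hold. □

## 3. Main results

We first construct interpolants from local orderings. We then use this construction for both the planar criterion and the hardness theorem.

Let $\delta\ge0$. A sample is *$\delta$-ordered* if there is an asymmetric relation $\rhd$ on $\{1,\dots,n\}$ such that

- (O1) $i\rhd j$ whenever $j\ne i$ and $\ell_j(x_i)\ge-\delta$;
- (O2) for each $x\in D$, the restriction of $\rhd$ to $\{i:\ell_i(x)\ge-\delta\}$ is a linear order.

The relation $\rhd$ is allowed to have cycles.

**Construction 3.1.** *Let $S$ be $\delta$-ordered, with $0<\delta\le1$, $0\in D$, $\operatorname{diam}D\le1$ and $\|g_i\|\le1$ for all $i$. Set*

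$$\sigma=\delta/16,\qquad K=10^5n\delta^{-3},\qquad\kappa=e^{-K\delta/2}.$$

*Step 1. Adjoin an index $\top$ above all others and an index $\bot$ below all others. Define*

$$\psi_i(x)=\ell_i(x)+\sigma\|x-x_i\|^2,\qquad \psi_\bot(x)=\sigma\|x\|^2,$$

$$\psi_\top(x)=\frac{16}{\delta}\operatorname{dist}(x,D)^2+\sigma\|x\|^2-\delta.$$

*Step 2. For every index $a$, put*

$$h_a=\frac{(e^{K\psi_a}-\kappa)_+}{1-\kappa},\qquad m_a=\min\Big\{h_a,\Big(1-\sum_{c\rhd a}h_c\Big)_+\Big\}.$$

*Step 3. Set $F=\sum_a m_a\nabla\psi_a$.*

**Theorem 3.1.** *Every $0$-ordered sample has a Lipschitz strongly pseudomonotone interpolant on $H$. In the setting of Construction 3.1, $F$ is such an interpolant, with Lipschitz constant $200K$ and modulus $\sigma/(40K)$.*

*Proof.* Step 1. Reduction to Construction 3.1.

Let $S$ be $0$-ordered. If a set $J$ of indices is not linearly ordered, then $\max_{x\in D}\min_{j\in J}\ell_j(x)<0$, since $D$ is compact. If $i\ne j$ and $i\rhd j$ fails, then $\ell_j(x_i)<0$. There are finitely many such sets and pairs, so $S$ is $\delta$-ordered for all small $\delta>0$. The remaining normalizations follow by translation and scaling.

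Step 2. The weights.

Note that $h_a=0$ exactly when $\psi_a\le-\delta/2$, and $h_a\ge1$ exactly when $\psi_a\ge0$. Let $U=\{\psi_\top<0\}$. Outside $U$ we have $F=\nabla\psi_\top$.

The set $U$ is open and convex, contains $D$, and lies within distance $\delta/4$ of $D$. Hence $\operatorname{diam}U<2$, and $\|\nabla\psi_a\|\le9$ on $U$ for all $a$.

If $x\in U$ and $h_i(x)>0$, then

$$\ell_i(proj_D[x])>-\delta/2-4\sigma-\delta/4=-\delta.$$

By (O2), the indices with $h_a(x)>0$ are linearly ordered. Since $h_\bot\ge1$, exactly one of them, say $b$, satisfies

$$\sum_{c\rhd b}h_c<1\le h_b+\sum_{c\rhd b}h_c.$$

Call $b$ the pivot at $x$. We have $m_c=h_c$ for $c\rhd b$ and $m_b=1-\sum_{c\rhd b}h_c$, while the other weights vanish. Thus

$$\sum_a m_a=1,\qquad F=\nabla\psi_b+\sum_{c\rhd b}h_c(\nabla\psi_c-\nabla\psi_b). \tag{5}$$

At $x_i$ we have $h_\top=0$ and $h_i=1$. If $j\rhd i$, then asymmetry and (O1) give $\ell_j(x_i)<-\delta$, so $h_j(x_i)=0$. Therefore $m_i(x_i)=1$ and $F(x_i)=g_i$.

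Step 3. Estimates along a line.

The operator $F$ is locally Lipschitz by its definition. Fix $x\in H$ and a unit vector $e$. A dot denotes differentiation along $x+te$. Put $q(t)=\langle F(x+te),e\rangle$.

Locally Lipschitz functions of $t$ that agree on a measurable set have equal derivatives almost everywhere on it. We may therefore differentiate (5) on the set where $x+te\in U$ and the pivot is $b$. Almost everywhere,

$$\ddot\psi_a\ge2\sigma,\qquad \dot h_c=K(h_c+\kappa_c)\dot\psi_c\quad\text{with }0\le\kappa_c\le2\kappa.$$

Moreover,

$$\sum_{c\rhd b}h_c\dot\psi_c(\dot\psi_c-\dot\psi_b)=\sum_a m_a\dot\psi_a^2-q\dot\psi_b\ge-9|q|.$$

It follows that

$$\dot q=\sum_a m_a\ddot\psi_a+\sum_{c\rhd b}\dot h_c(\dot\psi_c-\dot\psi_b)\ge2\sigma-9K|q|-324(n+1)K\kappa.$$

Since $\kappa\le8/(K\delta)^2$, the choice of $K$ gives $324(n+1)K\kappa\le\sigma$. Outside $U$ we have $\dot q\ge2\sigma$ almost everywhere. Hence

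$$\dot q\ge\sigma-9K|q|\quad\text{a.e. on }\mathbb R. \tag{6}$$

The same differentiation gives $\|\dot F\|\le32/\delta+2\sigma+162K+\sigma\le200K$. This proves the Lipschitz bound.

Step 4. Strong pseudomonotonicity.

Let $q(0)\ge0$. By (6), $q$ stays nonnegative for $t\ge0$, and

$$q(t)\ge\frac{\sigma}{9K}(1-e^{-9Kt}).$$

For $0\le t\le4$, concavity shows that the right side is at least $\sigma t/(40K)$.

If $x\in U$, the ray is outside $U$ for $t\ge2$. If $x\notin U$, then $q(0)\ge0$ makes $\psi_\top$ nondecreasing along the ray, so the ray misses $U$. In both cases $q(t)\ge2\sigma(t-2)\ge\sigma t$ for $t\ge4$. □

For a planar sample, let $G$ be the digraph with an arc $j\to i$ whenever $j\ne i$ and $x_i\in Q_j$. Draw this arc as the segment from $x_j$ to $x_i$. The convex set

$$Z=\{z:\ell_i(z)<0\text{ for all }i\}$$

misses all these segments. So a closed walk of $G$ has the same winding number about all points of $Z$. Closed walks have positive length and may repeat arcs.

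**Theorem 3.2.** *For a sample in $\mathbb R^2$ with all $g_i\ne0$, the following are equivalent.*

(i) *It has a continuous strictly pseudomonotone interpolant on $\mathbb R^2$.*

(ii) *The set $Z$ is nonempty, and every closed walk of $G$ has nonzero winding number about $Z$.*

(iii) *It is $0$-ordered.*

(iv) *It has a Lipschitz strongly pseudomonotone interpolant on $\mathbb R^2$.*

*These conditions can be tested in polynomial time.*

*Proof.* Theorem 3.1 gives (iii)⇒(iv), and (iv)⇒(i) is clear.

Step 1. (i)⇒(ii).

Let $F$ be the interpolant. By strictness, it has at most one zero. If it has one, call it $z$. Otherwise, let $z$ solve (1) on a closed disc containing the $x_i$ in its interior; such a point exists by Brouwer's theorem and lies on the boundary. In both cases $z\ne x_i$ and $\langle F(z),x_i-z\rangle\ge0$ for all $i$. Hence $z\in Z$.

Suppose that a closed walk has winding number zero. Along an arc $j\to i$, strictness gives $\langle F,x_i-x_j\rangle>0$, except possibly at $x_j$.

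At a vertex $x_j$, the incoming and outgoing unit directions $e,e'$ therefore satisfy $\langle g_j,e+e'\rangle>0$. Replace the corner by the chord from $x_j-\eta e$ to $x_j+\eta e'$. For small $\eta$, we obtain a closed polygon of winding number zero along which $F$ has positive inner product with every one-sided tangent.

If $F$ has no zero, this contradicts Lemma 2.3. Otherwise, lift the polygon through $E(w)=z+e^w$, $w\in\mathbb C$. The lift is closed, and it contradicts Lemma 2.3 for $V(w)=E'(w)^{T}F(E(w))$.

Step 2. (ii)⇒(iii).

Fix $z\in Z$. On each half-plane $Q_i$, choose a continuous branch $2\pi\theta_i$ of $\arg(x-z)$, with $0\le\theta_i(x_i)<1$. The difference $\theta_j-\theta_i$ is a constant integer on the convex set $Q_i\cap Q_j$. Give the arc $j\to i$ the weight

$$w_{ji}=\theta_j(x_i)-\theta_i(x_i).$$

The total weight of a closed walk is its winding number.

Within a strongly connected component of $G$, all closed walks have weights of one sign. Indeed, if both signs occurred, repeating the walks would give closed walks of both signs through a common vertex. Suitable multiples of these would combine to weight zero.

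Let $s\in\{-1,1\}$ be this sign, chosen arbitrarily if the component has no closed walk. The lengths $sw_{ji}-1/n$ have nonnegative sum on every simple cycle of the component. By shortest paths, there are numbers $\tau_i$ with

$$\tau_i-\tau_j+sw_{ji}\ge1/n\quad\text{for all arcs }j\to i\text{ of the component}. \tag{7}$$

Number the components so that the number increases along arcs between them. Let $\nu_i$ and $s_i$ be the number and sign of the component of $i$. At a point $x$, order the indices with $x\in Q_i$ lexicographically by the triples

$$(\nu_i,\ \tau_i-s_i\theta_i(x),\ i).$$

The comparison of $i$ and $j$ does not depend on $x\in Q_i\cap Q_j$. Declare $i\rhd j$ when this intersection is nonempty and $i$ has the larger triple. Then (O2) holds with $\delta=0$, and (O1) follows from (7) and the numbering.

Step 3. Complexity.

Linear programming finds a rational $z\in Z$ or shows that $Z$ is empty. The weight $w_{ji}$ records the signed crossing of the segment with the ray $z+\mathbb R_+(1,0)$, so it is found by rational comparisons. Given $z$, condition (ii) holds exactly when, in each component, (7) is solvable for one of the two signs. □

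We now turn to higher dimensions, where choosing the local orders can encode a truth assignment. The squared polynomials below are the device that makes cyclic polytopes neighborly ([8]). They allow us to keep the dimension fixed.

**Construction 3.2.** *Let $\Gamma_1,\dots,\Gamma_N$ be the clauses of a normal formula obtained from Lemma 2.4. Order the literals of each clause cyclically. Within a given clause, $p^-$ denotes the predecessor of $p$. The negation of $p$ is $\bar p$.*

*Step 1. Take one label for each literal and one further label $b(j,p)$ for each occurrence $p\in\Gamma_j$. Define the blocks*

$$A_j=\{p,\ \bar p,\ b(j,p):p\in\Gamma_j\}.$$

*Give each label $a$ a colour $\chi(a)\in\{1,\dots,9\}$, determined by the type of its variable and by whether it is a positive literal, a negative literal or an occurrence label. By (N1), $\chi$ is injective on each block.*

*Step 2. Set $R=17N$ and $\Lambda=R(N+1)^6$. By (N2), we can write*

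$$P_a(t)=\prod_{j:\,a\in A_j}(t-j)^2=\sum_{k=0}^6\alpha_{ak}t^k.$$

*On $\mathbb R^6\times\mathbb R^9$, define affine functions and points*

$$f_a(s,\xi)=\xi_{\chi(a)}-R\alpha_{a0}-\frac R\Lambda\sum_{k=1}^6\alpha_{ak}s_k,\qquad y_j=\big(\Lambda(j,j^2,\dots,j^6),0\big).$$

*Put*

$$\Delta=3\Lambda N^6+16,\qquad\varepsilon=\frac1{64\Delta},\qquad\beta=\frac{\varepsilon}{400\Delta},\qquad\zeta=\frac\beta{100}.$$

*Step 3. For $p\in\Gamma_j$, let $u_{j,p}=y_j+(0,\xi)$, where, for $a\in A_j$,*

$$\xi_{\chi(a)}=\begin{cases}\zeta,&a\in\{p,\ b(j,p)\},\\ 1,&a\in\{\bar p,\ b(j,p^-)\},\\ -\varepsilon,&\text{otherwise}.\end{cases} \tag{8}$$

*The unused coordinates of $\xi$ are zero. Let $c_j$ be the average of the points $u_{j,p}$, $p\in\Gamma_j$.*

*Step 4. List the ordered pairs of opposite occurrences $(p\in\Gamma_j,\ \bar p\in\Gamma_k)$ as $r=1,\dots,M$. For the $r$-th pair, abbreviate $u=u_{j,p}$, $u'=u_{k,\bar p}$, $b=b(j,p)$ and $b^-=b(j,p^-)$. Set*

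$$\lambda_r=\frac{r\zeta}{M+1},\qquad z_r=u+16\Delta\beta(u-c_j)-\beta(u'-u). \tag{9}$$

*Let $v_r\in\{0\}\times\mathbb R^9$ have the entries*

$$\lambda_r-f_p(z_r),\qquad f_b(z_r)-\lambda_r,\qquad-3,\qquad3$$

*at the colours of $p,b,\bar p,b^-$ respectively, and zeros elsewhere. Put the two pairs*

$$(z_r+v_r,\nabla f_p),\qquad(z_r-v_r,\nabla f_b) \tag{10}$$

*into the sample.*

We say that both pairs in (10) have *number* $r$ and are *attached* to $\Gamma_j$. The first has *label* $p$ and *companion* $b^-$. The second has label $b$ and companion $\bar p$.

**Proposition 3.1.** *Construction 3.2 has the following properties.*

(i) *For every label, $\|\nabla f_a\|\le2$. Moreover, $f_a(y_j)=0$ if $a\in A_j$, and $f_a(y_j)\le-R$ otherwise.*

(ii) *A sample point attached to $\Gamma_j$ lies within distance $8$ of $y_j$. In particular, $\operatorname{diam}D\le\Delta$.*

(iii) *At a sample point with number $r$, label $a$ and companion $a^*$, we have $f_a=\lambda_r$, $f_{a^*}\ge3$, and $f_{a'}\le-\zeta$ for every other label $a'$. In particular, the sample points are distinct.*

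(iv) *For every $x\in D$, the set $\{a:f_a(x)>-1\}$ is contained in one block.*

*Proof.* (i) We have $\sum_k|\alpha_{ak}|\le(N+1)^6$ and $f_a(y_j)=-RP_a(j)$, which gives both claims. Consequently, (8) lists the values $f_a(u_{j,p})$ for $a\in A_j$.

(ii) Any two points within distance $8$ of $\{y_1,\dots,y_N\}$ are at distance at most $\Delta$. The points $u$ and $c_j$ are within distance $2$ of $y_j$. Thus

$$\|z_r-u\|\le65\Delta\beta\le\varepsilon/4,\qquad|f_a(z_r)-f_a(u)|\le\varepsilon/2. \tag{11}$$

Hence $|f_p(z_r)|,|f_b(z_r)|\le\varepsilon$ and $\|v_r\|\le5$. This proves (ii).

(iii) At each point $u_{j,p'}$ with $p'\ne p$, the function $f_p$ equals $-\varepsilon$. The function $f_b$ equals $1$ at one of these points and $-\varepsilon$ at the other, if there is one. Therefore

$$f_p(u)-f_p(c_j)\le\zeta+\tfrac23\varepsilon\le\varepsilon,\qquad f_b(u)-f_b(c_j)\le\zeta-\tfrac{1-\varepsilon}3\le-\tfrac14.$$

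Also $f_p(u')=1$ by (8), and $|f_b(u')-f_b(u)|\le2\Delta$. From (9),

$$f_p(z_r)\le\zeta+\beta/4-\beta(1-\zeta)\le-\zeta,\qquad f_b(z_r)\le\zeta-4\Delta\beta+2\Delta\beta\le-\zeta.$$

By (11), $f_{\bar p}(z_r)$ and $f_{b^-}(z_r)$ lie in $[0,2]$. The remaining labels of $A_j$ have values at most $-\varepsilon/2$ at $z_r$. Adding or subtracting $v_r$ now gives the assertion for the labels in $A_j$. By (i) and (ii), the labels outside $A_j$ have values at most $16-R\le-1$.

Thus each sample point determines its label and its number, so the points are distinct.

(iv) By (ii), $x$ is within distance $8$ of a convex combination $\sum_k\mu_ky_k$. Choose $j$ with $\mu_j\ge1/N$. For $a\notin A_j$, part (i) gives $f_a(x)\le16-R/N=-1$. □

**Theorem 3.3.** *There is a polynomial-time algorithm that converts a formula into a rational sample in $\mathbb R^{15}$ with the following properties.*

(a) *If the formula is satisfiable, the sample has a 1-Lipschitz strongly pseudomonotone interpolant on $\mathbb R^{15}$.*

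(b) *If the formula is unsatisfiable, the sample has no pseudomonotone interpolant on the convex hull of its points, even a discontinuous one.*

*Hence interpolation is NP-hard for every class of pseudomonotone operators on $\mathbb R^{15}$ that contains the 1-Lipschitz strongly pseudomonotone operators.*

*Proof.* Apply Lemma 2.4 and Construction 3.2.

Step 1. A pseudomonotone interpolant yields a satisfying assignment.

Let $F$ be such an interpolant on $D$. By Lemma 2.1, we may assume that it is defined on $\mathbb R^{15}$. For each clause,

$$\sum_{p\in\Gamma_j}\langle F(c_j),u_{j,p}-c_j\rangle=0.$$

Select a literal $p\in\Gamma_j$ whose term is nonnegative. By (2),

$$\langle F(u_{j,p}),u_{j,p}-c_j\rangle\ge0. \tag{12}$$

Suppose that $p$ is selected in $\Gamma_j$ and $\bar p$ is selected in $\Gamma_k$. Use the notation of (9) for this ordered pair. By Proposition 3.1(iii), each pair $(x,g)$ in (10) satisfies

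$$\langle g,u-x\rangle=\zeta-\lambda_r>0.$$

By (4), $\langle F(u),u-x\rangle>0$ for both points $x$. Averaging gives $\langle F(u),u-z_r\rangle>0$. In view of (9) and (12),

$$\langle F(u),u'-u\rangle>16\Delta\langle F(u),u-c_j\rangle\ge0.$$

The reversed ordered pair gives $\langle F(u'),u-u'\rangle>0$ in the same way. This contradicts (2).

So no two selected literals are opposite. Making them all true satisfies every clause.

Step 2. If an assignment satisfies the clauses $\Gamma_j$, $j\in J$, then the pairs attached to these clauses form a $\delta$-ordered sample, where $\delta=\zeta/(2M+2)$.

In every block, place each true literal above its negation. For $j\in J$, also require

$$p\rhd b(j,p^-),\qquad b(j,p)\rhd\bar p,\qquad p\in\Gamma_j. \tag{13}$$

Ignoring directions, the requirements in such a block form the single cycle

$$p,\quad b(j,p^-),\quad\overline{p^-},\quad p^-,\quad\dots$$

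It is a directed cycle only if all literals of $\Gamma_j$ are false. Hence the requirements in each block extend to a linear order of that block.

By (N3), two blocks are disjoint or meet in a set $\{p,\bar p\}$, on which their orders agree. The union of the orders is therefore an asymmetric relation $\rhd$ whose restriction to each block is linear.

Index the sample by label and number. Put $(a,r)\rhd(a',r')$ if $a\rhd a'$, or if $a=a'$ and $r>r'$. The affine function of the pair $(a,r)$ is $\ell_{(a,r)}=f_a-\lambda_r$. Thus (O2) follows from Proposition 3.1(iv).

For (O1), let $x$ be the point of $(a,r)$, and suppose that $f_{a'}(x)-\lambda_{r'}\ge-\delta$ for another pair $(a',r')$. By Proposition 3.1(iii), either $a'=a^*$ or $a'=a$. In the first case, (13) gives $a\rhd a'$. In the second, $r>r'$, because consecutive levels $\lambda_r$ differ by $2\delta$.

Step 3. Normalization.

Replace each pair $(x_i,g_i)$ by $((x_i-x_1)/\Delta,\ g_i/2)$. If the formula is satisfiable, Construction 3.1 applies with $n=2M$ and with $\delta/(2\Delta)$ in place of $\delta$. Divide all values by the corresponding number $200K$, and output the resulting sample. Theorem 3.1 gives (a).

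These changes do not affect the existence of a pseudomonotone interpolant on the convex hull, so Step 1 gives (b). The output does not depend on an assignment. All its entries are rational and are computed in polynomial time. □

**Corollary 3.1.** *Let $\dim H\ge15$, and identify $\mathbb R^{15}$ with a subspace of $H$. For samples in this subspace, it is NP-hard to decide whether there exists*

(i) *a 1-Lipschitz, weakly sequentially continuous, pseudomonotone interpolant on $H$;*

(ii) *a pseudomonotone, jointly weakly sequentially continuous bifunction $\varphi$ on $H\times H$, zero on the diagonal, convex and subdifferentiable in its second variable, with $g_i\in\partial_2\varphi(x_i,x_i)$ for all $i$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathbb R^{15}$. In case (a) of Theorem 3.3, take the operator $F\circ P$ and the bifunction $\langle F(Px),y-x\rangle$.

Conversely, a bifunction as in (ii) gives a pseudomonotone interpolant on $H$ by Lemma 2.2. Composing any such interpolant with $P$ on the left gives a pseudomonotone interpolant on $\mathbb R^{15}$. This is impossible in case (b). □

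The next consequence needs no complexity assumption.

**Corollary 3.2.** *For every $k\ge1$, there is a sample in $\mathbb R^{15}$ with no pseudomonotone interpolant on its convex hull, although every subsample of at most $k$ pairs has a Lipschitz strongly pseudomonotone interpolant on $\mathbb R^{15}$.*

*Proof.* The $2k+2$ implications

$$v\Rightarrow v_1\Rightarrow\dots\Rightarrow v_k\Rightarrow\bar v\Rightarrow w_1\Rightarrow\dots\Rightarrow w_k\Rightarrow v$$

are unsatisfiable, but become satisfiable when any one is removed. After Lemma 2.4, any $k$ clauses can still be satisfied, by giving equal values to the copies of each variable. Apply Steps 1 and 2 of the proof of Theorem 3.3, together with Theorem 3.1. □

**Remark 3.1.** At prices $(x,1)$, an excess demand function obeying Walras' law has the form $(-F(x),\langle F(x),x\rangle)$. Wald's weak axiom for it is exactly (2). Translating the sample into the positive orthant shows that it is NP-hard to decide whether observations on 16 goods come from such a function. The cycles permitted in Theorem 3.1 are related to the classical gap between the weak and strong axioms ([7]).

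Finally, we determine what a sample says about the position of a solution when no bound on the Lipschitz constant is known.

**Theorem 3.4.** *Let $S$ be a sample of a Lipschitz strongly pseudomonotone operator $F$ on $H$, with all $x_i\in C$. Let $z\in C\setminus\{x_1,\dots,x_n\}$. Then $z\in VI(C,\tilde F)$ for some Lipschitz pseudomonotone interpolant $\tilde F$ of $S$ on $H$ if and only if (3) holds.*

*Proof.* Necessity follows from (1) and (2). For sufficiency, assume that $z=0$. Let $L$ be the Lipschitz constant of $F$ and $\gamma$ its modulus.

Step 1. A radial map.

For a unit vector $e$, put $q_e(t)=\langle F(te),e\rangle$. If $t>0$ and $q_e(t)<0$, strong pseudomonotonicity gives $\langle F(0),-te\rangle\ge\gamma t^2$. Hence

$$r(e):=\min\{t\ge0:q_e(t)\ge0\}\le T:=\|F(0)\|/\gamma.$$

We have $q_e(t)\ge\gamma(t-r(e))$ for $t\ge r(e)$, and $q_e(r(e))=0$ when $r(e)>0$. If $r(e')>r(e)$, it follows that

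$$\gamma(r(e')-r(e))\le q_e(r(e'))-q_{e'}(r(e'))\le(\|F(0)\|+2LT)\|e-e'\|.$$

So $r$ is Lipschitz. For $y\ne0$ and $e=y/\|y\|$, set $\Pi(y)=\max\{\|y\|,r(e)\}e$. Then

$$\langle F(\Pi(y)),y\rangle=\langle F(\Pi(y)),\Pi(y)\rangle\ge0. \tag{14}$$

Step 2. The interpolant.

Let $\rho=\min_i\|x_i\|$. Define $\tilde F(0)=0$ and

$$\tilde F(y)=\min\{1,\|y\|/\rho\}\,F(\Pi(y)),\quad y\ne0.$$

By (3), $\Pi(x_i)=x_i$, so $\tilde F$ interpolates $S$. Also $0\in VI(C,\tilde F)$.

On the punctured ball of radius $T+\rho$, the map $F\circ\Pi$ is bounded and has local Lipschitz constant $O(1/\|y\|)$. Thus $\tilde F$ is Lipschitz on that ball. Outside it, $\tilde F=F$. Hence $\tilde F$ is Lipschitz on $H$.

Step 3. Pseudomonotonicity.

Pairs containing $0$ are covered by (14). Let $y,y'\ne0$, and put $x=\Pi(y)$ and $x'=\Pi(y')$. If $\langle\tilde F(y),y'-y\rangle\ge0$, then (14) gives

$$\langle F(x),y'\rangle\ge\langle F(x),x\rangle\ge0.$$

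Since $x'=ty'$ with $t\ge1$, we obtain $\langle F(x),x'-x\rangle\ge0$. In the same way, $\langle\tilde F(y'),y-y'\rangle>0$ would give $\langle F(x'),x-x'\rangle>0$. This contradicts the pseudomonotonicity of $F$. □

## REFERENCES

[1] S.N. Afriat, *The construction of utility functions from expenditure data*, Internat. Econom. Rev., **8**(1967), 67–77.

[2] V.H. Aguiar, P. Hjertstrand and R. Serrano, *A rationalization of the weak axiom of revealed preference*, working paper.

[3] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[4] O. Bueno and J. Cotrina, *The pseudomonotone polar for multivalued operators*, arXiv:1611.02327.

[5] A. Daniilidis and N. Hadjisavvas, *On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity*, J. Math. Anal. Appl., **237**(1999), 30–42.

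[6] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math., **15**(1964), 445–447.

[7] D. Gale, *A note on revealed preference*, Economica, **27**(1960), 348–354.

[8] D. Gale, *Neighborly and cyclic polytopes*, Proc. Sympos. Pure Math., **7**(1963), 225–232.

[9] W. Guo, Y. Yu and Z. Zhu, *Projection subgradient algorithms for solving pseudomonotone variational inequalities and pseudomonotone equilibrium problems*.

[10] R. John, *The concave nontransitive consumer*, J. Global Optim., **20**(2001), 297–308.

[11] S. Karamardian, *Complementarity problems over cones with monotone and pseudomonotone maps*, J. Optim. Theory Appl., **18**(1976), 445–454.

[12] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341–346.

[13] E.K. Ryu, A.B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim., **30**(2020), 2251–2271.

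[14] A.B. Taylor, J.M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., **161**(2017), 307–345.

[15] C.A. Tovey, *A simplified NP-complete satisfiability problem*, Discrete Appl. Math., **8**(1984), 85–89.
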